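# When Noise Hides a Jump: Erasure or Conversion to a Kink in Smoothed Piecewise Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mSTEM method of He, Cheng and Zhao looks for the jumps of a piecewise linear signal among the local extrema of the first derivative of the smoothed data. We ask how unlikely it is that a jump leaves no such candidate in a long window, and what the data look like when this happens. We work in continuous time, with an untruncated Gaussian kernel of bandwidth $\gamma$ and Gaussian-autocorrelated noise of bandwidth $\nu$. For one jump of fixed size with no slope change, at the center of a window of length $T\to\infty$, the probability is $\exp(-T^{\max(1,3\theta)+o(1)})$, where $\theta=\nu^2/(\gamma^2+\nu^2)$. If $\gamma>\sqrt2\nu$, the jump is erased: up to sign, the rescaled conditioned data converge to a smooth convex curve that does not depend on the jump. If $\gamma<\sqrt2\nu$, they converge to a broken line with its vertex at the jump, so the jump becomes a kink. For $\gamma>\sqrt2\nu$ we also treat signals of height $O((\log T)^{1/4})$ with finitely many kinks and jumps. We find their limit shape, and their effect on the log-probability up to $o(T\sqrt{\log T})$.

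## 1 Introduction

We study the model
$$y(t)=\mu(t)+z(t),\qquad t\in\mathbb R,$$
with a piecewise linear signal $\mu$ and stationary Gaussian noise $z$. Following He, Cheng and Zhao (2023), a continuous change of slope is a Type I change point, or kink. A discontinuity is a Type II change point, or jump.

Their mSTEM method builds on Schwartzman, Gavrilov and Adler (2011) and Cheng, He and Schwartzman (2020). It smooths $y$ to obtain $y_\gamma$, takes the local extrema of $y_\gamma'$ as candidate jumps, and tests their heights. Without noise, a jump produces a candidate and a kink does not. With noise, a jump can be lost before any test is made.

**Definition 1.** A window is *candidate-free* if $y'_\gamma$ has no local extremum in it.

A jump whose tolerance window $(v-b,v+b)$ is candidate-free is missed at every significance level. We ask how fast the probability of this event decays in $b$, and whether the data retain any trace of the jump. There are two scenarios.

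**Scenario 1: Wide kernel, $\gamma>\sqrt2\nu$.** The noise cancels the jump at negligible extra cost. No trace of it remains in the limit shape.

**Scenario 2: Narrow kernel, $\gamma<\sqrt2\nu$.** Cancellation is the dominant cost. The noise replaces the Type II change point by a Type I change point at the same location.

Without a signal, the question is a persistence problem for $z_\gamma''$, whose spectral density vanishes at the origin. Krishna and Krishnapur (2016) discuss such processes in discrete time. Feldheim, Feldheim and Nitzan (2021) prove the upper bound $e^{-cT\log T}$, without a matching lower bound in continuous time. The recent preprint *Critical point holes in smooth Gaussian fields* (2026) quotes a bound of this form for the line and studies higher dimensions. Feng and Muirhead (2026) study the largest gaps between zeros. Feldheim, Feldheim and Muirhead (2026) treat persistence and entropic repulsion in the opposite case of a spectral singularity at the origin. In change point analysis, Chen (2021) shows that not knowing whether a break is a jump or a kink slows the minimax rate for locating it. We know of no earlier result on persistence in the presence of a break.

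The contributions are as follows.

1. We find the decay exponent for a single fixed jump, for all $\gamma>0$ and $\nu\ge0$.
2. In Scenario 1 we obtain the limit shape and a variational formula for the effect of the breaks. Both are decided by a term of order $T\sqrt{\log T}$, far below the leading term $T(\log T)^{3/2}$ of the log-probability.
3. In Scenario 2 we prove the conversion to a kink and find the order of its slope change.

Section 2 sets up the problem, Section 3 states the results, and Section 4 discusses their limits. All proofs are in the Supplementary Materials below.

## 2 The candidate-free framework

### 2.1 The kernel smoothed data

Let $\phi$ be the standard normal density and $\phi_\gamma(t)=\gamma^{-1}\phi(t/\gamma)$. As in Section 3.4 of He, Cheng and Zhao (2023), the noise is $z=\phi_\nu*dB$, which is white if $\nu=0$, and the kernel $\phi_\gamma$ is not truncated. Thus
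$$y_\gamma=\mu_\gamma+z_\gamma,\qquad \mu_\gamma=\phi_\gamma*\mu,\qquad z_\gamma=\phi_\xi*dB,\qquad \xi^2=\gamma^2+\nu^2 .$$
Put $\theta=\nu^2/\xi^2$, so that $\gamma>\sqrt2\nu$ means $\theta<1/3$. Rescaling time and amplitude, we take $\xi=1$. Then $\gamma^2=1-\theta$ and $z_\gamma''=K*dB$, where $K=\phi''$.

The window is $I=[-T/2,T/2]$, with $T=2b/\xi$, and its rescaled version is $J=[-1/2,1/2]$. Almost surely $y_\gamma''$ has only simple zeros, by Bulinskaya's lemma. So $I$ is candidate-free exactly when $y_\gamma''$ keeps a strict sign there. We study
$$\mathcal C=\{y_\gamma''>0\text{ on }I\}.$$
The other sign corresponds to replacing $\mu$ by $-\mu$. For a single centered jump the two signs are equally likely, by reflection. Adding an affine function to $\mu$ does not change $\mathcal C$.

### 2.2 Two deterministic problems

Norms and inner products without subscripts are those of $L^2$. Let $H_0^2(J)$ consist of the $H^2$ functions that vanish, with their first derivatives, at both ends of $J$. For bounded $f$ define
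$$\mathcal E(f)=\min_{p\in H_0^2(J),\ p\ge0}F_f(p),\qquad F_f(p)=\tfrac12\|p''\|^2+\langle f,p''\rangle-\int_J\log p-1 .$$

**Lemma 1.** *The minimizer $p_f$ exists, is unique and is positive inside $J$. The function $h_f=f+p_f''$ is $C^3$ inside $J$, with $h_f''=1/p_f$. Moreover:*

*(i) There are functions $p_i$, each equal to $\cos^6(\pi u)$ times a positive trigonometric polynomial of period 1, such that $p_i\to p_f$ in $H^2$ and $F_f(p_i)\to\mathcal E(f)$.*

*(ii) $\mathcal E(f)=\sup\{\int_J\log h''-\frac12\|h-f\|^2:\ h\in C^2(J),\ h''>0\}$.*

The signal is smoothed by $\phi_\gamma$, whereas a shift of the white noise is smoothed by $\phi$. The next lemma bounds the cost of covering the difference.

**Lemma 2.** *Let $\kappa=\phi_\gamma-\phi$ and $k\in\{\pm\kappa,\pm\kappa'\}$. For every $s\in I$ there is $w\in L^2(\mathbb R)$ with $k(\cdot-s)+K*w\ge0$ on $I$ and $\|w\|\le T^{3\theta/2+o(1)}$.*

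### 2.3 Main ideas

The following heuristic explains the threshold. Cancelling a jump up to frequency $\omega$ takes noise energy of about $e^{\theta\omega^2}$. It leaves a ripple of size $e^{-(1-\theta)\omega^2/2}$ in $y_\gamma''$. A kink with a slope change of that size covers the ripple, at energy $T^3e^{-(1-\theta)\omega^2}$. Balancing the two gives $T^{3\theta}$. Meanwhile, keeping the noise itself convex costs $T^{1+o(1)}$. The larger cost decides the shape.

In Scenario 1 the proof compares volumes of sets of nonnegative trigonometric polynomials. In Scenario 2 it uses the Lagrange multiplier of a least-energy problem.

Several ingredients have precedents. Such multipliers are used for high minima of Gaussian processes by Adler, Moldavskaya and Samorodnitsky (2014). The power $3/2$ of the logarithm occurs in small deviations of smooth processes (Aurzada et al., 2009). Entropy functionals like that in Lemma 1(ii) govern random convex polygons (Bárány, 1995).

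## 3 Candidate-free windows for linear models

Let $\Omega\sim2\sqrt{\log T}$ be the larger root of $\Omega^2=4\log(T\Omega)$, and put
$$n=T\Omega/\pi,\qquad c_T=\sqrt{\Omega/\pi}\asymp(\log T)^{1/4}.$$
All limits are as $T\to\infty$, with $\theta$ fixed.

### 3.1 Wide kernels: erasure of change points

We assume:

(C1). $\mu(t)=a_Tf(t/T)$, where $f$ is a fixed piecewise linear function with finitely many change points, all inside $J$, and $a_T/c_T\to\lambda\in\mathbb R$.

**Theorem 1.** *Suppose that (C1) holds and $\gamma>\sqrt2\nu$, or that $\mu=0$ and $\gamma$ is arbitrary.*

*(i) There is a number $\Gamma_T=T\Omega^3/(3\pi)+O(n)$, depending on $T$ only, such that*
$$\log\mathbb P(\mathcal C)=-\Gamma_T+n\,\mathcal E(\lambda f)+o(n).$$

*(ii) Conditionally on $\mathcal C$,*
$$y_\gamma(Tu)/c_T\to h_{\lambda f}(u)$$
*in probability, uniformly on compact subsets of $(-1/2,1/2)$.*

So the breaks multiply the probability by $\exp\{n(\mathcal E(\lambda f)-\mathcal E(0))+o(n)\}$. They enter the functional only through
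$$\langle f,p''\rangle=\sum_i\{\Delta_ip(u_i)-a_ip'(u_i)\},$$
where $f$ has slope change $\Delta_i$ and jump $a_i$ at $u_i$. The limit curve is $C^3$, so it has neither kinks nor jumps.

**Remark 1.** A jump of fixed size has $\lambda=0$. It changes the log-probability by $o(n)$, and the limit curve is that of pure noise. This curve is $h_0=p_0''$, where $p_0\in H_0^2(J)$ solves $p_0''''=1/p_0$.

### 3.2 Narrow kernels: conversion of Type II into Type I

We now assume:

(C2). $\mu(t)=a\,\mathbf 1\{t>0\}$, with $a\neq0$ fixed.

**Theorem 2.** *Suppose that (C2) holds and $\gamma<\sqrt2\nu$.*

*(i) $-\log\mathbb P(\mathcal C)=T^{3\theta+o(1)}$.*

*(ii) There are deterministic numbers $A_T=T^{(3\theta-1)/2+o(1)}$ such that, conditionally on $\mathcal C$,*
$$y_\gamma(Tu)/A_T\to|u|-\tfrac14$$
*in probability, uniformly on compact subsets of $(-1/2,1/2)$.*

By convexity, $Ty_\gamma'(Tu)/A_T\to\operatorname{sgn}u$ for $0<|u|<1/2$. Thus $y_\gamma'$ shows the step that marks a Type I change point. Its slope change is $2A_T/T=T^{-3(1-\theta)/2+o(1)}$.

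**Corollary 1.** *Under (C2), for all $\gamma>0$ and $\nu\geq0$,*
$$\mathbb P(I\text{ is candidate-free})=\exp\big(-T^{\max(1,3\theta)+o(1)}\big).$$

### 3.3 SNR and the critical bandwidth

In the original units, the signal-to-noise ratio of a pure jump in $y'_\gamma$ is proportional to $(\gamma^2+\nu^2)^{3/4}/\gamma$; see also Cheng, He and Schwartzman (2020). For fixed $\nu>0$,
$$\frac{d\log{\rm SNR}}{d\log\gamma}=\frac{1-3\theta}2 .$$
The transition therefore occurs at the bandwidth where the SNR is smallest. Conversion takes place exactly on the side where further smoothing lowers the SNR, and the exponent of $A_T$ is the rate at which it is lowered.

## 4 Discussion

### 4.1 The critical bandwidth and fixed slope changes

At $\gamma=\sqrt2\nu$ we obtain the exponent but not the shape. Condition (C1) allows slope changes only of order $c_T/T$, so a kink of fixed size is not covered. The $O(n)$ part of $\Gamma_T$ involves the volume of a set of nonnegative trigonometric polynomials, which we bound but do not evaluate. It cancels from all comparisons between signals.

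### 4.2 Other kernels and discrete data

The proofs use Gaussian decay at arbitrarily high frequencies. They do not apply to truncated kernels or to a fixed sampling grid. The results describe very rare events and are not approximations to the power at moderate tolerances.

## Supplementary Materials

Constants $c,C$ may change from line to line. We write $W(w)=\int w\,dB$, and $O(T^{-\infty})$ for a quantity smaller than every power of $T$.

For convex functions, convergence of the averages over all subintervals to those of a continuous function implies locally uniform convergence. Finitely many intervals suffice for a given accuracy. So in both theorems it is enough to prove convergence of interval averages.

### S1 Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** The functional is strictly convex, coercive and weakly lower semicontinuous, and it is finite at $(1/4-u^2)^2$. So it has a unique minimizer $p$, and $\log p$ is integrable. Put $h=f+p''$.

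Perturbing $p$ by a nonnegative $\varphi\in C_c^\infty$ gives $\langle h,\varphi''\rangle\ge\int\varphi/p$. Hence $1/p$ is locally integrable. Since $p\in C^1$, it has no interior zero. Two-sided perturbations now give $h''=1/p$. Scaling $p$ gives $\langle h,p''\rangle=1$, so
$$\mathcal E(f)=\int\log h''-\tfrac12\|h-f\|^2 .$$
The functions $h((1-\epsilon)u)$ prove "$\le$" in (ii). The reverse inequality follows, for any admissible $\tilde h$, from
$$\int\log\tilde h''+\int\log p+1\le\langle\tilde h,p''\rangle\le\tfrac12\|\tilde h-f\|^2+\tfrac12\|p''\|^2+\langle f,p''\rangle .$$

For (i), first add $\epsilon\cos^6(\pi u)$ to $p$. With $\epsilon$ fixed, approximate $p$ in $H^2$ by nonnegative $\tilde p\in C_c^\infty$, by shrinking its support and mollifying. The logarithmic integrals converge by dominated convergence. Finally, approximate the smooth positive periodic function $\epsilon+\tilde p/\cos^6(\pi u)$ by its Fejér means. ∎

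**Proof of Lemma 2.** We have $\hat K=-\omega^2e^{-\omega^2/2}$ and $\hat\kappa=(e^{\theta\omega^2/2}-1)e^{-\omega^2/2}$. Thus $|\hat\kappa/\hat K|\le e^{\theta\omega^2/2}$.

Let $\omega_1=\sqrt{3\log T}$. Take a smooth even cutoff $\beta$ with bounded derivatives, equal to 1 on $|\omega|\le\omega_1$ and to 0 on $|\omega|\ge\omega_1+1$. Define $w_1$ by $\hat w_1=-\beta\hat k/\hat K$. Then $\|w_1\|\le T^{3\theta/2+o(1)}$.

The remainder $r=k+K*w_1$ has transform $(1-\beta)\hat k$. Bounding this transform and its second derivative in $L^1$ gives
$$|r(t)|\le\frac{\epsilon}{1+t^2},\qquad\epsilon=T^{-3(1-\theta)/2+o(1)}.$$
Let $\varrho''=1/(1+t^2)$ and $\varrho(0)=\varrho'(0)=0$. Put $w_2(t)=C\epsilon\varrho(t-s)\mathbf 1\{|t|\le T\}$. For a suitable $C$ we have $K*w_2\ge|r(\cdot-s)|$ on $I$, and $\|w_2\|=O(\epsilon T^{3/2})$. Take $w=w_1(\cdot-s)+w_2$. ∎

### S2 Volumes of sets of trigonometric polynomials

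Identify $J$ with the circle, and let $(e_j)_{j\in\mathbb Z}$ be its real trigonometric orthonormal basis. Let $V_{a,b}$ be the span of the $e_j$ with $a<|j|\le b$, with the Euclidean structure of $L^2$.

**Lemma S1.** *Let $V=V_{a,b}$, $D=\dim V$ and $\mathcal B=\{q\in V:q\ge-1\}$.*

*(i) If $y$ is continuous with mean $\bar y$, then $\operatorname{vol}\{q\in V:q+y\ge0\}\le\bar y_+^D\operatorname{vol}\mathcal B$.*

*(ii) Let $g\not\equiv0$ be a real trigonometric polynomial of degree $R\le a$. Multiplication by $g$ maps $V$ into $V_{a-R,b+R}$. It multiplies $D$-dimensional volumes by at least $\exp(D\int\log|g|)$.*

*(iii) At least half of the volume of $\mathcal B$ lies in $\{\|q\|\le C\}$, for an absolute constant $C$.*

*(iv) If $b\ge2a$, then $\log\operatorname{vol}\mathcal B=-\frac D2\log D+O(D)$.*

*Proof.* (i) The set is empty if $\bar y<0$. Otherwise, rotate $y$ through sufficiently many equally spaced angles. The corresponding sets are isometric, and their Minkowski average lies in $(\bar y+\epsilon)\mathcal B$. Apply the Brunn–Minkowski inequality and let $\epsilon\to0$.

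(ii) Write $q=2\operatorname{Re}q_+$, where $q_+$ has positive frequencies only. So does $gq_+$. Hence the volume factor is the Toeplitz determinant of $g^2$ of order $D/2$. By Gram–Schmidt, this is a product of $D/2$ numbers $\int|P(e^{2\pi iu})|^2g^2\,du$ with $P$ monic. Each is at least $\exp\int\log g^2$, by Jensen's inequality and Jensen's formula.

(iii) Let $q$ be uniform on $\mathcal B$. Its mean is zero, by rotation invariance. So $1+q(u)$ is a nonnegative log-concave variable with mean 1. Its second moment is bounded by an absolute constant (Borell's lemma). Integrate in $u$ and apply Markov's inequality.

(iv) Let $\mathcal U=\{q\in V:\|q\|_\infty\le1\}\subset\mathcal B$. By Bernstein's inequality, $\|q\|_\infty$ is at most twice the maximum of $|q|$ over $8b$ equally spaced points. A standard Gaussian $q\in V$ has variance $D$ at each point. By Šidák's inequality it lies in $2\sqrt D\,\mathcal U$ with probability at least $e^{-CD}$. Its density is at most $(2\pi)^{-D/2}$, so $\operatorname{vol}\mathcal U\ge(c/\sqrt D)^D$.

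Every $q\in\mathcal B$ has $\|q\|_1\le2$, so $\mathcal B\subset2\,\mathcal U^\circ$, where $\mathcal U^\circ$ is the polar body. The Blaschke–Santaló inequality gives $\operatorname{vol}\mathcal U\cdot\operatorname{vol}\mathcal U^\circ\le(C/D)^D$. This proves the upper bound. ∎

### S3 Proof of Theorem 1

**Step 1: Reduction to a circle.** Put $\ell=T+2\log T$ and $J_T=\{|u|\le T/(2\ell)\}$. Let $z^\circ$ be the convolution of the white noise on $[-\ell/2,\ell/2]$ with the $\ell$-periodization of $\phi$. Then
$$Z(u):=\sqrt\ell\,z^\circ(\ell u)=\sum_je^{-\omega_j^2/2}\zeta_je_j(u),\qquad\omega_j=2\pi|j|/\ell,$$
with independent standard normal $\zeta_j$. The coefficients of $Y=Z''$ are independent, with standard deviations
$$s_j=(\ell\omega_j)^2e^{-\omega_j^2/2}.$$
Put $M(u)=\ell^{5/2}\mu_\gamma''(\ell u)$ and $Q(u)=\sqrt\ell\,(z_\gamma-z^\circ)(\ell u)$. Then
$$\mathcal C=\{M+Y+Q''>0\text{ on }J_T\}.$$
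On $J_T$, each derivative of $Q$ has variance $O(T^{-\infty})$. The variances of $Y$ and $Y'$ are $O(T^5)$ and $O(T^7)$. By Sobolev's inequality and Gaussian concentration, the event
$$\mathcal N=\Big\{\sup_{J_T}(|Q|+|Q''|)>1\Big\}\cup\{\|Y\|_\infty>T^5\}$$
has probability at most $e^{-T^2}$ for large $T$.

Let $N_0=\lfloor\sqrt n\rfloor$ and $N_1=\lfloor(1-\Omega^{-3/2})\ell\Omega/2\pi\rfloor$. Take $V=V_{N_0,N_1}$ in Lemma S1, so that $D\sim n$.

The function $\log s_j$ is concave in $|j|\geq1$. If $\omega_j=(1+x)\Omega$, then
$$\log s_j=2\log(1+x)-\Omega^2(x+x^2/2)+o(1).$$
So for each fixed $R$ and large $T$:

(a) $s_j\le CT^2$ for all $j$, and $s_j\ge e^{\sqrt\Omega/2}$ for $N_0-R<|j|\le N_1+R$.

(b) $|\log s_j|\le2\sqrt\Omega$ for the $O(n\Omega^{-3/2})$ indices with $|j|>N_1$ and $x\le\Omega^{-3/2}$.

(c) $s_j\le e^{-\Omega^2x/2}$ when $x>\Omega^{-3/2}$.

Define $\Gamma_T$ by
$$e^{-\Gamma_T}=(n/2\pi)^{D/2}\operatorname{vol}\mathcal B\prod_{N_0<|j|\le N_1}s_j^{-1}.$$
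By (a), (b) and Lemma S1(iv),
$$\Gamma_T=\frac\ell\pi\int_0^\Omega\Big(2\log(\ell\omega)-\frac{\omega^2}2\Big)d\omega+O(n)=\frac{T\Omega^3}{3\pi}+O(n).$$

**Step 2: Upper bound, for every $\theta$.** Let $p$ be one of the functions in Lemma 1(i), formed for $\lambda f$, and let $R$ be its degree. Outside $J_T$ we have $p\le C(\log T/T)^6$. Also $|M|\le T^3$. Hence $\mathcal C\setminus\mathcal N$ is contained in
$$A=\{p(M+Y)\ge-C_p\text{ on the whole circle}\}$$
for some constant $C_p$. Integration by parts gives
$$\Xi:=\langle p,M+Y\rangle=\langle p'',Z\rangle+\sqrt n\,(\lambda\langle f,p''\rangle+o(1)).$$

Fix $\psi\in L^2(J)$, and tilt the law by $\exp(\sqrt n\langle\psi+p'',Z\rangle)$. Since $\operatorname{Var}\langle g,Z\rangle\le\|g\|^2$,
$$\mathbb E\big[\mathbf 1_Ae^{\sqrt n\langle\psi,Z\rangle}\big]\le e^{n\{\frac12\|\psi+p''\|^2+\lambda\langle f,p''\rangle+o(1)\}}\;\tilde{\mathbb E}\big[\mathbf 1_Ae^{-\sqrt n\,\Xi}\big].$$
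The tilt changes only the means of the coefficients.

Write $Y=y+q$ with $q\in V'=V_{N_0+R,N_1-R}$ and $y\perp V'$, and condition on $y$. This fixes $\Xi$, because $\langle p,q\rangle=0$. The density of $q$ is at most $\prod_{V'}(2\pi s_j^2)^{-1/2}$.

Multiply by $p$ the set of $q$ for which $A$ holds. The image lies in $pV'$, a subspace of $V$ of codimension $4R$. Add to it the ball of radius $D^{-1/2}$ in $V\ominus pV'$. This ball has volume $n^{-O(1)}$, and its elements have supremum norm at most 1. The resulting set lies in
$$\{g\in V:\ g+p(M+y)+C_p+1\ge0\}.$$
Lemma S1(i) and (ii) therefore give
$$\tilde{\mathbb P}(A\mid y)\le e^{-\Gamma_T-n\int\log p+o(n)}\,n^{-D/2}(\Xi+C_p+1)_+^D .$$
The maximum over $\Xi$ of $n^{-D/2}(\Xi+C_p+1)_+^De^{-\sqrt n\,\Xi}$ is $e^{-n+o(n)}$. Letting $p$ tend to $p_{\lambda f}$ after $T\to\infty$, we obtain
$$\log\mathbb E\big[\mathbf 1_{\mathcal C\setminus\mathcal N}\,e^{\sqrt n\langle\psi,Z\rangle}\big]\le-\Gamma_T+n\Big\{\mathcal E(\lambda f)+\langle\psi,p_{\lambda f}''\rangle+\tfrac12\|\psi\|^2+o(1)\Big\}.\tag{1}$$

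**Step 3: Lower bound.** Fix $h\in C^2(J)$ with $h''>0$. Fix a positive trigonometric polynomial $g$, of degree $R$, and $\delta>0$ such that $g+3\delta\le h''$.

The function $(\mu_\gamma-\phi*\mu)''$ is a finite combination of translates of $\kappa$ and $\kappa'$, with coefficients at most $T^{o(1)}$ in absolute value. If $\theta<1/3$, Lemma 2 gives $w^\circ$ with
$$(\mu_\gamma-\phi*\mu)''+K*w^\circ\ge0\text{ on }I,\qquad\|w^\circ\|=o(\sqrt n).$$
If $\mu=0$, take $w^\circ=0$. This is the only use of the assumption on $\gamma$. Put
$$w(t)=\big(\sqrt{n/\ell}\,h(t/\ell)-\mu(t)\big)\mathbf 1\{|t|\le\ell/2\}+w^\circ(t).$$
Then $\|w\|^2=n(\|h-\lambda f\|^2+o(1))$. For large $T$,
$$\ell^{5/2}(\mu_\gamma''+K*w)(\ell u)\ge\sqrt n\,(g(u)+2\delta)\quad\text{on }J_T.\tag{2}$$

Write $Y=Y_1+Y_2$ with $Y_1\in V''=V_{N_0-R,N_1+R}$ and $Y_2\perp V''$. Let $\mathcal B_0$ be the part of $\mathcal B$ described in Lemma S1(iii). Let $U$ be the ball of radius $1/n$ in the $4R$-dimensional space $V''\ominus gV$. Define the independent events
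$$G_1=\{Y_1\in\sqrt n\,(g\mathcal B_0+U)\},\qquad G_2=\{\|Y_2\|_\infty\le\delta\sqrt n\}.$$

On $G_1$ we have $Y_1\ge-\sqrt n(g+o(1))$. By (a), we also have
$$\sum_{V''}\zeta_j^2\le e^{-\sqrt\Omega}\|Y_1\|^2=o(n).\tag{3}$$
So the density of $Y_1$ there is within a factor $e^{o(n)}$ of its maximum. Lemma S1(ii) and (iii) give
$$\mathbb P(G_1)\ge e^{-\Gamma_T+n\int\log g+o(n)}.$$

For $G_2$, replace each $s_j$ occurring in $Y_2$ by $s_j'=\min(s_j,1/\Omega)$. The $N(0,s_j^2)$ density is at least $s_j'/s_j$ times the $N(0,s_j'^2)$ density. By (a)–(c),
$$\sum\log(s_j/s_j')=O(N_0\Omega^2+n/\Omega)=o(n).$$
The modified field is stationary with variance $O(n\Omega^{-7/2})$, and its derivative has variance $T^{O(1)}$. Its expected supremum is therefore $O(\sqrt{n\Omega^{-7/2}\log T})=o(\sqrt n)$. Hence $\mathbb P(G_2)=e^{-o(n)}$.

By (2), $\mathcal C$ occurs whenever the shifted noise $dB-w\,dt$ lies in $(G_1\cap G_2)\setminus\mathcal N$. By the Cameron–Martin formula, the shifted noise lies in $G_1\cap G_2$ with probability
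$$e^{-\|w\|^2/2}\,\mathbb E\big[\mathbf 1_{G_1\cap G_2}e^{-W(w)}\big].$$
Write $W(w)=L_1+L_2$, where $L_1$ is its projection on the $\zeta_j$ belonging to $V''$. On $G_1$, (3) and Cauchy–Schwarz give $|L_1|=o(n)$. The pair $(Y_2,L_2)$ is independent of those $\zeta_j$ and symmetric, so $\mathbb E[\mathbf 1_{G_2}e^{-L_2}]\ge\mathbb P(G_2)$. The shifted noise lies in $\mathcal N$ with probability at most $\mathbb P(\mathcal N)^{1/2}e^{\|w\|^2/2}$, which is negligible. Therefore
$$\log\mathbb P(\mathcal C)\ge-\Gamma_T+n\Big\{\int\log g-\tfrac12\|h-\lambda f\|^2+o(1)\Big\}.$$
We may choose $\int\log g$ arbitrarily close to $\int\log h''$. Lemma 1(ii), together with (1) for $\psi=0$, proves part (i).

**Step 4: The shape.** Divide (1) by $\mathbb P(\mathcal C)$ and apply Chernoff's bound with small multiples of $\pm\psi$. Conditionally on $\mathcal C$,
$$\langle\psi,Z\rangle/\sqrt n\to\langle\psi,p_{\lambda f}''\rangle\quad\text{in probability}.$$
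Take for $\psi$ the indicator of an interior interval. Since $\mathbb P(\mathcal N\mid\mathcal C)\to0$, the term $Q$ is negligible. Adding the signal shows that the averages of $y_\gamma(Tu)/c_T$ converge to those of $\lambda f+p_{\lambda f}''=h_{\lambda f}$. This proves part (ii). ∎

### S4 Proofs of Theorem 2 and Corollary 1

Assume (C2), and put $m=\mu_\gamma''=a\phi_\gamma'$.

**Step 1: The least-energy shift.** Let $w$ minimize $\|w\|$ subject to
$$X:=m+K*w\ge0\quad\text{on }I.$$
The function $w_0(t)=t^2\mathbf 1\{|t|\le T\}$ satisfies $K*w_0\ge1$ on $I$, so the constraint is strictly feasible. The Lagrange multiplier theorem in $C(I)$ gives a finite positive measure $\sigma$ on $I$ with
$$w=K*\sigma,\qquad X=0\quad\sigma\text{-almost everywhere}.$$
In particular,
$$\int m\,d\sigma=-\|w\|^2,\qquad\sigma(I)\le\langle w,w_0\rangle\le CT^{5/2}\|w\|.\tag{4}$$

Write $m=a\kappa'+a\phi'$. Lemma 2 covers the first term. The shift $-a\mathbf 1_{[0,T]}$ cancels the second on $I$, up to an error that an $O(T^{-\infty})$ multiple of $w_0$ absorbs. Hence
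$$\|w\|\le T^{\max(1,3\theta)/2+o(1)}.\tag{5}$$

On $\mathcal C$, integration against $\sigma$ gives $W(w)\ge\|w\|^2$. So for every $e\in L^2(\mathbb R)$,
$$\mathbb E\big[\mathbf 1_{\mathcal C}e^{W(e)}\big]\le\mathbb E\,e^{W(e+w)-\|w\|^2}=e^{-\frac12\|w\|^2+\langle e,w\rangle+\frac12\|e\|^2}.\tag{6}$$

Conversely, $\mathcal C$ occurs when $dB-w\,dt$ lies in $\mathcal C_0=\{K*dB>0\text{ on }I\}$. By Theorem 1 with $\mu=0$, we have $\mathbb P(\mathcal C_0)=\exp(-T^{1+o(1)})$. On at least half of $\mathcal C_0$,
$$W(w)\le\|w\|\sqrt{2\log(2/\mathbb P(\mathcal C_0))}.$$
The Cameron–Martin formula gives
$$\log\mathbb P(\mathcal C)\ge-\tfrac12\|w\|^2-T^{1/2+o(1)}\|w\|-T^{1+o(1)}.\tag{7}$$

For $\theta\le1/3$, Corollary 1 follows from (1), (5) and (7). From now on let $\theta>1/3$, and put
$$\epsilon_0=\frac{3\theta-1}2,\qquad S=\frac{\|w\|}{\sqrt T},\qquad h(u)=(\mu_\gamma+\phi*w)(Tu).$$
Then $h''(u)=T^2X(Tu)\ge0$ on $J$, and $\|h\|_{L^2(J)}\le S+|a|$. With $\rho(u)=1/4-u^2$, define
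$$\Lambda=\int_J\rho^2h''=\int_J(\rho^2)''h\le C(S+|a|).$$

**Step 2: Curvature is forced at the jump.** Fix a smooth function $0\le\psi_0\le1$, supported in $[-1,1]$ and equal to 1 near 0. For small $\epsilon>0$ put $\psi(t)=\psi_0(t/T^\epsilon)$ and $\omega^2=(3+4\epsilon)\log T$. Then
$$\Big|\int\psi\,m\sin\omega t\,dt\Big|=|a|\,\omega e^{-(1-\theta)\omega^2/2}+O(T^{-\infty}).$$
Up to $O(T^{-\infty})$ in $L^2$, the transform of $\psi\sin\omega t$ is supported within distance 1 of $\pm\omega$. By (5),
$$\Big|\int\psi\,(K*w)\sin\omega t\,dt\Big|\le T^{3\theta/2+\epsilon/2+o(1)}e^{-\omega^2/2}.$$
The ratio of the second quantity to the first is at most $T^{\epsilon/2-2\theta\epsilon+o(1)}$, which tends to 0. Since $X\ge0$,
$$\int\psi X\ge\Big|\int\psi X\sin\omega t\,dt\Big|\ge T^{-3(1-\theta)/2-2\epsilon}.$$
Thus $\Lambda\ge cT^{\epsilon_0-2\epsilon}$ for every small $\epsilon$. Combined with (5), this gives
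$$S=T^{\epsilon_0+o(1)},\qquad\Lambda=T^{\epsilon_0+o(1)}.\tag{8}$$
Now (6) with $e=0$, (7) and (8) prove Theorem 2(i) and the rest of Corollary 1.

**Step 3: The smoothed multiplier is large inside the window.** Put $F=\phi_{\sqrt2}*\sigma$ and $p(u)=T^{-2}F(Tu)$. Then $p''(u)=(\phi*w)(Tu)$, so $\|p''\|_{L^2(\mathbb R)}\le S$.

By (4), $p$ and $p'$ are $O(T^{-\infty})$ at distance $(\log T)/T$ outside $J$. By Cauchy–Schwarz, they are at most $ST^{-1/2+o(1)}$ in absolute value at the ends of $J$. Since $h-p''$ is bounded, the $L^2(J)$-projection of $h$ on the affine functions is $O(\eta)$, where
$$\eta=1+ST^{-1/2+o(1)}\le ST^{-4\delta+o(1)},\qquad\delta:=\tfrac14\min(\epsilon_0,\tfrac12).$$

Let $g_s$ be $(\cdot-s)_+$ minus its affine projection. Taylor's formula gives, uniformly on $J$,
$$h=\int_Jg_s\,h''(s)\,ds+O(\eta),\qquad p(u)=\int_J\langle g_u,g_s\rangle h''(s)\,ds+O(\eta).\tag{9}$$
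The kernel $\langle g_u,g_s\rangle$ is the Green function of the clamped beam. With $x=s+\frac12\le y=u+\frac12$,
$$\langle g_u,g_s\rangle=\tfrac16x^2(1-y)^2\{2y(1-x)+y-x\}\ge\tfrac13\rho(s)^2\rho(u)^2 .$$
By (8), for large $T$,
$$p\ge\tfrac14\Lambda\rho^2\quad\text{at distance at least }T^{-\delta}\text{ from the ends of }J.\tag{10}$$

**Step 4: There is almost no curvature elsewhere.** Take a smooth function $0\le\chi\le1$ that vanishes outside $I$ and within $T^{1-\delta}$ of $\{0,\pm T/2\}$. Let it equal 1 at the points of $I$ farther than $2T^{1-\delta}$ from that set. We may assume $\|\chi^{(j)}\|_\infty\le C_jT^{-j(1-\delta)}$.

Put $\tau=\sigma-F\,dt$. Since $X$ vanishes $\sigma$-almost everywhere and $\chi m=O(T^{-\infty})$,
$$-\int\chi XF\,dt=\int\chi X\,d\tau=\langle w,K*(\chi\tau)\rangle+O(T^{-\infty}).\tag{11}$$

The transform of $\phi*\tau$ is $(1-e^{-\omega^2})e^{-\omega^2/2}\hat\sigma$, whose modulus is at most $|\hat w|$. Split the frequencies at $\log T$ and use (4) for the high ones. This gives
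$$\|\phi^{(i)}*\tau\|\le T^{o(1)}\|w\|\quad\text{for each fixed }i\ge0 .$$

In $K*(\chi\tau)(t)$, expand $\chi(s)$ about $t$ up to order four. Each $t^jK(t)$ is a linear combination of derivatives of $\phi$. So the terms of orders one to four have norm at most $T^{-1+\delta+o(1)}\|w\|$. The remainder has norm at most $C\|\chi^{(5)}\|_\infty\sigma(I)$, which is smaller by (4).

The term of order zero is $\chi\,(w-\phi_{\sqrt2}*w)$. From $2w(t)w(s)\le w(t)^2+w(s)^2$ we obtain
$$\big\langle w,\chi\,(w-\phi_{\sqrt2}*w)\big\rangle\ge\tfrac12\int(\chi-\phi_{\sqrt2}*\chi)\,w^2\ge-CT^{-1+\delta}\|w\|^2 .$$
Hence (11) gives $\int\chi XF\le T^{-1+\delta+o(1)}\|w\|^2$, that is,
$$\int_J\chi(Tu)\,p(u)h''(u)\,du\le T^{-1+\delta+o(1)}S^2 .$$
By (8) and (10), $\int_J\chi(Tu)\rho^2h''=o(\Lambda)$.

For the ends of $J$, take $\varphi=\rho^2\psi_0(cT^\delta\rho)$, with $c$ so small that $\varphi=\rho^2$ within $2T^{-\delta}$ of the ends. Then $\varphi\in H_0^2(J)$ and $\|\varphi''\|\le CT^{-\delta/2}$. So
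$$\int_J\varphi h''=\int_J\varphi''h\le CT^{-\delta/2}(S+|a|)=o(\Lambda).$$
Therefore the probability measures $\Lambda^{-1}\rho^2h''\,du$ converge weakly to the unit mass at 0.

**Step 5: The shape.** Let $\psi$ be the indicator of a subinterval of $J$. The function $s\mapsto\langle g_s,\psi\rangle$ has a bounded second derivative and vanishes, with its first derivative, at both ends of $J$. So $\langle g_s,\psi\rangle/\rho(s)^2$ is bounded, and it is continuous at 0. Also $g_0(u)=\frac12(|u|-\frac14)$ and $\rho(0)^2=1/16$. By (9) and Step 4,
$$\frac{\langle h,\psi\rangle}{8\Lambda}\to\int_J\Big(|u|-\frac14\Big)\psi(u)\,du .$$

It remains to compare $y_\gamma(T\cdot)$ with $h$. Put $e_0=T^{-1}\phi*\psi(\cdot/T)$, so that $\|e_0\|^2\le1/T$. Then
$$\langle y_\gamma(T\cdot)-h,\psi\rangle=W(e_0)-\langle e_0,w\rangle .$$
Dividing (6) by (7) gives
$$\mathbb E\big[e^{W(e)-\langle e,w\rangle}\mid\mathcal C\big]\le\exp\big(\tfrac12\|e\|^2+ST^{1+o(1)}\big).$$
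Take $e=\pm T\sqrt S\,e_0$. With conditional probability tending to one,
$$|W(e_0)-\langle e_0,w\rangle|\le\sqrt S\,T^{o(1)},$$
which is $o(\Lambda)$ by (8). This proves Theorem 2(ii) with $A_T=8\Lambda$. ∎
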